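# Ill-Posedness of the Wicksell Problem Characterizes Ellipsoids among Centrally Symmetric Convex Particles

Claude

*Autonomous unpublished manuscript*

**Abstract**—Isotropically oriented copies of a known convex body $K$ are cut by a plane, and the distribution function of their sizes is estimated from $n$ exactly observed profiles. The sizes have a positive density on a compact subinterval of $(0,\infty)$, and their distribution function has integer Sobolev smoothness $\beta\ge2$. We find the order of the local minimax risk under integrated squared loss for every centrally symmetric $K$, with no regularity assumption on its boundary. The order is $(n\log n)^{-2\beta/(2\beta+1)}$ for triaxial ellipsoids, $n^{-1}\log n$ for spheroids and balls, and $n^{-1}$ for all other bodies. In the last case the inverse problem is well posed, and we find the exact constant. The same holds without symmetry if at least one plane section of $K$ has no nonzero tangent polynomial vector field of degree at most three.

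## 1. INTRODUCTION

Wicksell's two memoirs [1, 2] deal with recovering the sizes of spherical and ellipsoidal particles from a plane section of the medium that contains them. This has become a standard example of an ill-posed statistical problem. We show that, among centrally symmetric convex particles, Wicksell's shapes are the only ones for which it is ill posed, provided that the whole profile of each particle is recorded.

Let $K\subset\mathbb R^3$ be a known convex body. The particles are $\boldsymbol v_i+R_iO_iK$, where the points $\boldsymbol v_i$ form a stationary Poisson process and the $O_i$ are independent uniform rotations. The sizes $R_i$ are independent, with an unknown distribution function $F$ and density $f$ on $[r_0,r_1]\subset(0,\infty)$. Put $\mu=\int r\,dF(r)$.

A particle is hit by the sectioning plane with probability proportional to its width. Hence, up to a rigid motion, a profile is distributed as $R^*(K\cap H)$. Here $R^*$ has density $rf(r)/\mu$, and $H$ is an independent plane with the motion-invariant distribution on the planes that meet $K$ (see [3, 4]).

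Denote by $s(H)$ the *shape* of $K\cap H$, i.e., its similarity class, and put $\rho(H)=\log\operatorname{diam}(K\cap H)$. We observe $n$ independent copies $(S_i,X_i)$ of the pair
$$S=s(H),\qquad X=Y+\rho(H),$$
where $Y=\log R^*$ has density
$$q(y)=\mu^{-1}e^{2y}f(e^y),\qquad y\in I=[\log r_0,\log r_1].\tag{1}$$
Let $\Pi$ be the law of $s(H)$, and let $\kappa_s$ be the conditional law of $\rho(H)$ given $s(H)=s$. With respect to $\Pi(ds)\,dx$, an observation has density $g=Aq$, where
$$(Aq)(s,x)=\int q(x-t)\,\kappa_s(dt).$$

For balls the problem is well understood. The pointwise rate $\sqrt{\log n/n}$ was found by Groeneboom and Jongbloed [5], the efficient constant by Golubev and Levit [6], and adaptive efficiency by Gili, Jongbloed, and van der Vaart [7]. Golubev and Enikeeva [8] showed that the local minimax risk in $\mathbf L_2$ has order $n^{-1}\log n$ and computed its constant.

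For other shapes, much less is known. The integral equation for section areas is in [3], and spheroids were treated by Cruz-Orive [9]. Ohser and Nippe [10] compared estimators based on various characteristics of the sections of a cube. Van der Jagt, Jongbloed, and Vittorietti [4] proved identifiability and consistency for a large class of convex bodies, using section areas only. These works leave open whether the loss of the parametric rate is caused by sectioning itself or by the choice of the ball.

We study this question in the local minimax setting of [8]. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the $\mathbf L_2$ norm and inner product. For functions on $[r_0,r_1]$ and an integer $\beta\ge2$, put $\|F\|_\beta=\|F\|+\|F^{(\beta)}\|$. Fix $F_0$ with $\|F_0\|_\beta<\infty$ and $\min_{[r_0,r_1]}f_0>0$. Let $B_\varepsilon(F_0)$ consist of the distribution functions with $F(r_0)=0$, $F(r_1)=1$, and $\|F-F_0\|_\beta\le\varepsilon$. The risk is
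$$\mathcal R_n(\varepsilon)=\inf_{\widetilde F}\sup_{F\in B_\varepsilon(F_0)}\mathbf E\|\widetilde F-F\|^2 .$$
Below, $C$ and $c$ in inequalities are positive constants, and $q_0,g_0,\mu_0$ correspond to $F_0$. By the Sobolev inequality, $\sup|q/q_0-1|\le C\varepsilon$ on $B_\varepsilon(F_0)$. We always take $\varepsilon$ so small that every function in this Sobolev ball has a positive derivative and $\sup|q/q_0-1|\le1/2$.

## 2. MAIN RESULTS

Call $K$ *revealing* if $\kappa_s$ has an atom for a set of shapes $s$ of positive $\Pi$-measure. Roughly, this means that with positive probability the shape of a section determines its size. Call a closed convex plane curve *special* if some nonzero polynomial vector field of degree at most three is tangent to it almost everywhere.

**Theorem 1.** *A convex body $K\subset\mathbb R^3$ is revealing in each of the following cases:*

(i) *$K$ is centrally symmetric and is not an ellipsoid;*

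(ii) *some plane through the interior of $K$ meets $\partial K$ in a curve that is not special.*

Define the Fisher information form on $\mathbf L_2(I)$ and the functions $\varphi_r$ by
$$\langle\delta,\mathcal I\delta\rangle=\iint\frac{(A\delta)^2}{g_0}\,dx\,\Pi(ds),\qquad \varphi_r(y)=e^{-y}\big[\mathbf 1\{e^y\le r\}-F_0(r)\big],$$
with the convention $0/0=0$.

**Theorem 2.** *Let $K$ be revealing. Then $\|A\delta\|\ge c\|\delta\|$ for all $\delta\in\mathbf L_2(I)$, and the operator $\mathcal I$ is bounded and has a bounded inverse. Moreover,*
$$\sigma^2(F_0)\le\liminf_{n\to\infty}n\mathcal R_n(\varepsilon)\le\limsup_{n\to\infty}n\mathcal R_n(\varepsilon)\le\sigma^2(F_0)+C\varepsilon,$$
*where*
$$\sigma^2(F_0)=\mu_0^2\int_{r_0}^{r_1}\langle\varphi_r,\mathcal I^{-1}\varphi_r\rangle\,dr\in(0,\infty).$$

**Theorem 3.** *Let $K$ be any centrally symmetric convex body. For fixed small $\varepsilon>0$, as $n\to\infty$,*
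$$\mathcal R_n(\varepsilon)\asymp\begin{cases}(n\log n)^{-2\beta/(2\beta+1)}&\text{if $K$ is an ellipsoid with three distinct axes},\\ n^{-1}\log n&\text{if $K$ is a spheroid or a ball},\\ n^{-1}&\text{otherwise}.\end{cases}$$

The last line follows from Theorems 1 and 2. The middle line is the rate of [8] combined with Wicksell's reduction of spheroids to balls; we include its proof because our parameter set is different.

*Remark 1.* For a revealing body, every functional $\langle\varphi,q\rangle$ has an unbiased estimator that does not depend on $F_0$ and has variance at most $Cn^{-1}\|\varphi\|^2\sup q$; see (9). Thus projection estimators of the size density also converge at the same rates as under direct observation of the particles.

*Remark 2.* Special curves form a closed class, as one sees by normalizing the fields and passing to a limit. A curve containing a nowhere analytic $C^1$ arc is not special, since a piece of that arc would be a trajectory of the field or would lie in its zero set. Hence (ii) holds on an open dense set of convex bodies. We expect every convex body other than an ellipsoid to be revealing. We do not prove this for nonsymmetric bodies all of whose sections are special.

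## 3. PROOF OF THEOREM 1

If the shape of a section does not determine its size, then some infinitesimal similarity is tangent to $\partial K$ along the section. We show that this similarity locally does not depend on the plane, and then that it is an isometry. The device of converting equivalences between sections into tangent polynomial vector fields is borrowed from work on Banach's isometric subspace problem [11, 12]. There all central sections are assumed to be linearly equivalent, whereas here only one infinitesimal equivalence is available at each plane.

A point $x\in\partial K$ is *smooth* if it has a unique outer unit normal $\mathbf n(x)$. The normal is continuous on the set of smooth points, and the nonsmooth points form a set of $\sigma$-finite length [13, Section 2.2]. Put $\gamma_H=\partial K\cap H$, and let $\gamma_H^*$ be the set of smooth points of $\partial K$ on $\gamma_H$. Call $H$ *ordinary* if it meets the interior of $K$ and $\gamma_H^*$ has full length in $\gamma_H$.

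A $\sigma$-finite measure charges only countably many essentially disjoint sets. This has two consequences for planes meeting the interior of $K$.

* Among parallel planes, or among planes through a fixed interior point, only countably many are not ordinary.
* The planes that are not ordinary lie in countably many pencils. Indeed, only countably many lines carry a positive length of nonsmooth points, and only countably many planes containing none of these lines do so.

Let $\mathfrak g$ be the seven-dimensional space of infinitesimal similarities $V(x)=\alpha x+\omega\times x+v$. For an ordinary plane $H$, put
$$\mathfrak g_H=\{V\in\mathfrak g:\ V\cdot\mathbf n=0\text{ on }\gamma_H^*\}.$$
If ordinary planes $H_j$ tend to an ordinary plane $H$, then each point of $\gamma_H^*$ is a limit of points of $\gamma_{H_j}^*$. Therefore limits of elements of $\mathfrak g_{H_j}$ belong to $\mathfrak g_H$, and $\dim\mathfrak g_H$ is upper semicontinuous.

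We also use the following observation. If $V\cdot\mathbf n=0$ at the smooth points near $\gamma_H$, then $V\cdot\nabla\mathbf 1_K=0$ near $\gamma_H$ in the sense of distributions. Hence, for small $t$, the flow $\exp(tV)$ preserves $\partial K$ near $\gamma_H$.

**Lemma 1.** *Let $H_0$ be ordinary. Suppose that $\mathfrak g_{H_0}=\mathbb RV$, where $V$ has $\alpha=0$ and is tangent to $\partial K$ at all smooth points near $\gamma_{H_0}$. The case $V=0$ is allowed. Then $K$ is revealing.*

**Proof.** Let $\mathcal U$ be the set of ordinary planes in a small neighborhood of $H_0$. It has positive probability, and $\mathfrak g_H=\mathbb RV$ on it. We claim that $\rho$ is locally constant on each set $\{H\in\mathcal U:s(H)=s\}$.

Otherwise, there are planes $H_j\to H$ in this set with $\rho(H_j)\ne\rho(H)$. Let $h_j$ be a similarity of $K\cap H$ onto $K\cap H_j$. A subsequence converges to an isometry $h$ of $K\cap H$ onto itself. Replace $h_j$ by $h_jh^{-1}$ and extend it to an orientation-preserving similarity of $\mathbb R^3$. Then $h_j$ tends to the identity, so
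$$h_j=\exp(t_jV)\exp(W_j),$$
where $t_j\to0$, $W_j\to0$, and $W_j$ lies in a fixed complement of $\mathbb RV$. Since $h_j$ is not an isometry, $W_j\neq0$. Also,
$$\exp(W_j)\gamma_H=\exp(-t_jV)\gamma_{H_j}\subset\partial K.$$
Hence every limit point of $W_j/|W_j|$ belongs to $\mathfrak g_H$, a contradiction.

Thus, for each shape, $\rho$ takes only countably many values on the planes of $\mathcal U$ with that shape. So $\kappa_s$ has an atom whenever $\mathbf P\{H\in\mathcal U\mid s(H)=s\}>0$. △

By Lemma 1, we may assume from now on that
$$\mathfrak g_H\ne0\quad\text{for every ordinary plane }H.\tag{2}$$

Let $\mathcal P$ be the family of planes through the center of $K$ in case (i), and the family of all planes in case (ii). When working with a plane $H\in\mathcal P$, we use coordinates in which $H=\{x_3=0\}$ and the origin is interior to $K$. In case (i), the origin is the center. Let $N$ be the gauge function of $K$.

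On $\gamma_H^*$ write $\mathbf n=(\nu,w)$, where $\nu\ne0$ is normal to $\gamma_H$ in $H$. A field $V\in\mathfrak g$ is determined by its restriction $(Z,b)$ to $H$. The *planar part* $Z$ is an arbitrary infinitesimal similarity of $H$, i.e., $z\mapsto az+a'$ in complex notation, and $b$ is an arbitrary real affine function. The condition $V\in\mathfrak g_H$ reads
$$Z\cdot\nu+bw=0\quad\text{on }\gamma_H^*.\tag{3}$$
The field $U_m=(0,m)$ is a rotation about the line $\{m=0\}$, or a translation if $m$ is constant.

In case (i), $\mathbf n$ is odd. Separating even and odd functions in (3) shows that $\mathfrak g_H$ contains both the linear part and the constant part of each of its elements.

Let $\Omega$ be the set of ordinary planes $H\in\mathcal P$ with the following two properties:

* $\gamma_H$ is not an ellipse in case (i), and is not special in case (ii);
* $\mathfrak g_H$ contains a field $V$ with $Z\ne0$, which is linear in case (i) and is not a translation in case (ii).

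Call a vector field in $H$ *admissible* if it is a homogeneous polynomial field of degree one or two in case (i), or a polynomial field of degree at most three in case (ii).

**Lemma 2.** *If $H\in\Omega$, then no nonzero admissible field is tangent to $\gamma_H$, and $\mathfrak g_H=\mathbb RV$. All ordinary planes of $\mathcal P$ near $H$ belong to $\Omega$. In case (i), $\Omega$ is nonempty. In case (ii), either $\Omega$ is nonempty or $K$ is revealing.*

**Proof.** The first assertion needs proof only in case (i). A nonzero tangent linear field generates a nontrivial one-parameter group preserving the norm $N$ on $H$. This group is bounded, hence conjugate to the rotation group, and $\gamma_H$ would be an ellipse.

Let $Q$ be a tangent homogeneous quadratic field. The cubic form $\det(x,Q(x))$ vanishes at some $x_0\in\gamma_H$, so $Q(x_0)$ is a multiple of $x_0$. By passing to a limit along $\gamma_H^*$, we see that $Q(x_0)$ is orthogonal to an outer normal of $\gamma_H$ at $x_0$. Hence $Q(x_0)=0$. Thus $Q$ is a linear function times a tangent linear field, and $Q=0$.

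Now let $V=(Z,b)$ be as in the definition of $\Omega$. Then $b\neq0$, since otherwise $Z$ would be tangent to $\gamma_H$. Take $(Z',b')\in\mathfrak g_H$; in case (i) we may assume it is linear or constant. By (3), the admissible field $b'Z-bZ'$ is tangent, so $b'Z=bZ'$. If $Z$ is nonconstant, its two components are coprime. Then $b'=\lambda b$ and $Z'=\lambda Z$ for a polynomial $\lambda$, which is constant by comparison of degrees. If $Z$ is constant, then $Z'$ is a similarity field of fixed direction, hence constant, and the conclusion is the same. Thus $\mathfrak g_H=\mathbb RV$. Openness follows from (2) and semicontinuity.

*Nonemptiness in case* (i). Suppose that $\mathfrak g_H$ contains a translation $v\neq0$. Then $v$ is transversal to $H$, and the support planes of $K$ at the points of $\gamma_H^*$ are parallel to $v$. So the projection onto $H$ along $v$ has norm one with respect to $N$. By the Blaschke–Kakutani theorem [14], a three-dimensional normed space with a norm-one projection onto every two-dimensional subspace is Euclidean. Ordinary planes are dense in $\mathcal P$, and $K$ is not an ellipsoid. Hence there is an ordinary $H_1\in\mathcal P$ such that $\mathfrak g_{H_1}$ contains no nonzero translation. The same holds for nearby ordinary planes.

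Suppose that all these planes of $\mathcal P$ cut out ellipses. By continuity, $N^2$ is then a quadratic form on every central plane near $H_1$. Near each point of $\gamma_{H_1}$, it is therefore quadratic along the lines of three independent directions, and so is a polynomial. By homogeneity and connectedness, $N^2$ equals a single quadratic form near $\gamma_{H_1}$. The normals along $\gamma_{H_1}$ then span at most a plane, so $\mathfrak g_{H_1}$ contains a translation, a contradiction.

We thus obtain an ordinary $H\in\mathcal P$ such that $\gamma_H$ is not an ellipse and $\mathfrak g_H$ consists of linear fields. A nonzero one has $Z\ne0$. Otherwise (3) would give $w=0$, i.e., $e_3\in\mathfrak g_H$. Hence $H\in\Omega$.

*Case* (ii). The planes with nonspecial sections form a nonempty open set. The planes through a given smooth point that are parallel to its normal form a null set. By Fubini's theorem, $w\ne0$ almost everywhere on $\gamma_H$ for almost every $H$. For such planes in our open set, every nonzero element of $\mathfrak g_H$ has $Z\neq0$, and the argument above gives $\dim\mathfrak g_H=1$. If $\Omega$ is empty, then $\mathfrak g_H$ is spanned by a translation $v(H)$.

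Fix such a plane $H$ and points $x,y\in\gamma_H^*$ with $\nu(x)$ not parallel to $\nu(y)$. Consider the open set of planes $H'$ near $H$ that meet $H$ in a line close to $xy$. For almost all of them, $v(H')$ and $v(H)$ are orthogonal to the same two independent normals, so they are parallel. By continuity of $\mathbf n$, the translation $v(H)$ is tangent at all smooth points near $\gamma_{H'}$, and Lemma 1 applies. △

Fix $H_0\in\Omega$. For every ordinary plane $H$ near $H_0$, whether or not it belongs to $\mathcal P$, we have $\mathfrak g_H=\mathbb RV(H)$. Normalize $V(H)$ by $\eta(V(H))=1$, where $\eta$ is a fixed linear functional. Then $V(H)$ is continuous on the ordinary planes. For a smooth point $x$, denote by $\Phi(x)$ the functional $W\mapsto W(x)\cdot\mathbf n(x)$ on $\mathfrak g$.

**Lemma 3.** *Near $H_0$, the restriction of $V(\cdot)$ to the ordinary planes of $\mathcal P$ is differentiable at almost every point of $\mathcal P$. Along almost every pencil in $\mathcal P$, it agrees almost everywhere with an absolutely continuous function.*

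**Proof.** For $p\in H_0\setminus\{0\}$ and small $t$, put
$$x_p(t)=\frac{p+te_3}{N(p+te_3)},\qquad G_p(t)=\Phi(x_p(t)).$$
The gradient of a convex function has locally bounded variation, and hence has locally bounded essential variation on almost every vertical line [15, Chapters 5 and 6]. So, for almost every $p$, the point $x_p(0)$ is smooth and $G_p$ agrees almost everywhere with a right-continuous function of bounded variation. We use this version of $G_p$.

Choose such points $p_1,\dots,p_6$ for which the functionals $\Phi(x_{p_i}(0))$ are independent. Choose a second such system $p_1',\dots,p_6'$, with no $p'_j$ parallel to any $p_i$.

Planes near $H_0$ are graphs $x_3=m(x_1,x_2)+\delta$ with $m$ linear, and pencils are straight lines in the coordinates $(m,\delta)$. Such a plane meets the arc $x_p(\cdot)$ at the solution $t=t_p(m,\delta)$ of
$$t=m(p)+\delta N(p+te_3).$$
The function $t_p$ is Lipschitz, and for fixed $\delta$ it is a bi-Lipschitz function of $m(p)$. In particular, preimages of null sets under $t_p$ are null in $\mathcal P$. By Cramer's rule, for almost every $H\in\mathcal P$ near $H_0$,
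$$V(H)=\Psi\big(G_{p_1}(t_{p_1}),\dots,G_{p_6}(t_{p_6})\big)\tag{4}$$
with a smooth function $\Psi$. The right-hand side is differentiable almost everywhere. Since $V(\cdot)$ is continuous, the resulting first-order expansions hold on all ordinary planes of $\mathcal P$.

The axis of almost every pencil misses the twelve arcs. Each $t_p$ is then a monotone bi-Lipschitz function of the parameter of the pencil, so (4) has bounded variation along it. Let $\lambda_i$ be the singular part of $|dG_{p_i}|$. The singular part of the derivative of (4) is dominated by a multiple of the sum of the images of the $\lambda_i$. By the second system of points, it is also concentrated on the planes for which $t_{p'_j}\in E_j$ for some $j$. Here $E_j$ is a null set carrying the singular part of $|dG_{p_j'}|$.

Fix $i$, $j$, and $t$. On the planes of $\mathcal P$ through $x_{p_i}(t)$, the value $m(p_j')$ is a free coordinate. Hence only a null set of these planes satisfy $t_{p_j'}\in E_j$. So, for almost every axis, the plane through this axis and $x_{p_i}(t)$ does not satisfy this condition. Integrate over $\lambda_i(dt)$ and apply Fubini's theorem. It follows that the singular part vanishes for almost every pencil. △

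Let $H$ be a point of differentiability, and use coordinates adapted to $H$. Nearby planes of $\mathcal P$ are graphs $x_3=m(x_1,x_2)$, where now $m$ is linear in case (i) and affine in case (ii). Write their fields as $V(m)=V+T(m)+o(|m|)$, with $T$ linear in $m$.

**Lemma 4.** *We have $T(m)\in\operatorname{span}(V,U_m)$.*

**Proof.** We first find a field $T_0\in\mathfrak g$ such that, for all $m$,
$$T(m)\cdot\mathbf n=m\,(T_0\cdot\mathbf n)\quad\text{on }\gamma_H^*.\tag{5}$$
Take ordinary planes $\{x_3=\delta_j\}$ with $\delta_j\downarrow0$. Let $V_j$ be their normalized fields, and put $T_j=(V_j-V)/\delta_j\in\ker\eta$.

Let $x\in\gamma_H^*$ and $m(x)=1$. Choose smooth points $x_j\to x$ on these planes. Through $x_j$, choose an ordinary plane of $\mathcal P$ that is the graph of $\delta_jm_j$, with $m_j\to m$. Both $V_j$ and $V(\delta_jm_j)$ are tangent to $\partial K$ at $x_j$. Therefore
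$$\Phi(x_j)\big(T_j-T(m)+o(1)\big)=0.$$
Applying this at six points with independent functionals $\Phi(x)$ shows that the sequence $T_j$ is bounded. Any limit point $T_0$ satisfies $\Phi(x)T(m)=\Phi(x)T_0$ whenever $m(x)=1$. By linearity, this gives (5).

In case (i), the field $T(m)$ is linear, so the left-hand side of (5) is even. Since $m$ is odd, $T_0\cdot\mathbf n$ is odd. We may therefore replace $T_0$ by its constant part.

Write $V=(Z,b)$, $T_0=(Z_0,b_0)$, and $T(m)=(Z_m,b_m)$. Multiply (5) by $b$ and eliminate $w$ by (3). This shows that $b(mZ_0-Z_m)-(mb_0-b_m)Z$ is tangent to $\gamma_H$. In both cases this field is admissible, so
$$b\,(mZ_0-Z_m)=(mb_0-b_m)\,Z.\tag{6}$$
This identity is preserved when a multiple of $V$ is subtracted from $T_0$.

Suppose that $Z$ is nonconstant. Its components are coprime, so
$$mb_0-b_m=c_mb,\qquad mZ_0-Z_m=c_mZ$$
for a real affine function $c_m$. Comparing quadratic terms in the second equation shows that the linear part of $Z_0$ is a real multiple of that of $Z$. We may thus assume that $Z_0$ is constant, and then $c_m$ is constant. Now $mZ_0$ is a similarity field whose linear part has rank at most one. Hence $Z_0=0$. The first equation shows that $b_0$ is constant. Therefore $T(m)=b_0U_m-c_mV$.

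Suppose that $Z$ is constant. After a rotation and a rescaling of $V$, we have $Z=(1,0)$. Since $V$ is not a translation, the linear part $b^{(1)}$ of $b$ is nonzero. The second component of (6) shows that $Z_0$ is constant, and we may assume that $Z_0=(0,a)$. The second component of $Z_m$ is then $am$. For $m=x_2$ and $m=x_1$, the quadratic terms in the first component of (6) give
$$-ab^{(1)}x_1=x_2b_0^{(1)},\qquad ab^{(1)}x_2=x_1b_0^{(1)}.$$
Hence $a=0$ and $b_0$ is constant. Then $Z_m=-c_mZ$ for a constant $c_m$, and (6) again gives $T(m)=b_0U_m-c_mV$. △

**Lemma 5.** *The field $V(H)$ is constant on the ordinary planes of $\mathcal P$ near $H_0$. Consequently, it is tangent to $\partial K$ at all smooth points near $\gamma_{H_0}$.*

**Proof.** Denote by $U_\ell$ an infinitesimal rotation about a line $\ell$. Consider the image of $V(H)$ in $\mathfrak g/\mathbb RU_\ell$ along the pencil with axis $\ell$. It stays away from zero, because the planar part of $V(H)$ does. By Lemmas 3 and 4, for almost every pencil this image is absolutely continuous and has derivative proportional to itself. Its direction is therefore constant. By continuity, for all nonparallel ordinary planes $H,H'\in\mathcal P$ near $H_0$,
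$$V(H')\ \text{is proportional to}\ V(H)+a\,U_{H\cap H'}\quad\text{for some }a\in\mathbb R.\tag{7}$$

Take three such planes $H_1,H_2,H_3$ with a single common point $o$. The rotations about their three lines of intersection are independent. Suppose that $V(H_1)$ is not a rotation about an axis through $o$. Then it is independent of these three rotations, and (7), applied to the three pairs, forces all three coefficients $a$ to vanish. So $V(H_1)=V(H_2)$.

In case (ii), given $H_1$ and $H_2$, we can choose $H_3$ so that $V(H_1)$ does not vanish at $o$. Indeed, its planar part has at most one zero. In case (i), the same argument works if $V(H_0)$ has $\alpha\ne0$.

It remains to consider case (i) with $V(H_0)=\omega_0\times x$. Since $Z\neq0$, the vector $\omega_0$ is not parallel to $H_0$. Represent the planes by normal vectors $u$ with $\omega_0\cdot u=1$, and let $u_0$ represent $H_0$. By (7), the field of the plane $u$ is proportional to the rotation with vector
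$$\omega(u)=\omega_0+a(u)\,u_0\times u.$$
Again by (7), the vectors $\omega(u)$, $\omega(u')$, and $u\times u'$ are dependent. With $\Delta=\det(u_0,u,u')$, their determinant equals $1-(1+a(u)\Delta)(1-a(u')\Delta)$. Thus, if $\Delta\ne0$,
$$a(u)-a(u')=a(u)a(u')\Delta .$$
Suppose that $a(u_1)\ne0$, and take $u_2,u_3$ in general position. Then $a(u_2)$ and $a(u_3)$ are nonzero, and $1/a(u_j)-1/a(u_i)=\det(u_0,u_i,u_j)$. Summing over the cycle gives
$$0=u_0\cdot(u_1\times u_2+u_2\times u_3+u_3\times u_1)=\det(u_1,u_2,u_3),$$
a contradiction. Hence $a\equiv0$.

The last assertion follows from the continuity of $\mathbf n$. △

**Proof of Theorem 1.** By Lemma 2, we may take $H_0\in\Omega$. Put $V=V(H_0)$. If $\alpha=0$, then Lemmas 5 and 1 complete the proof. Otherwise, changing the sign of $V$ if necessary, assume that $\alpha>0$, and put $h_t=\exp(tV)$. This flow preserves $\mathcal P$.

Call a plane exceptional if it meets the interior of $K$ without being ordinary, or if it contains a two-dimensional face of $K$. The exceptional planes of $\mathcal P$ form a countable set in case (i), and lie in countably many pencils in case (ii). In both cases their orbits under $h_t$ form a null subset of $\mathcal P$. Choose $H\in\Omega$ near $H_0$ outside this subset, and put
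$$t^*=\sup\{t:\ h_\tau\gamma_H\subset\partial K\text{ for }0\le\tau\le t\}.$$
Then $t^*>0$ by Lemma 5, and $t^*<\infty$ because $h_t$ multiplies diameters by $e^{\alpha t}$.

The plane $H^*=h_{t^*}H$ contains a two-dimensional part of $K$ and is not exceptional. Hence it is ordinary, and $\gamma_{H^*}=h_{t^*}\gamma_H$. Every point of this curve is the endpoint of a trajectory of $V$ lying in $\partial K$, so $V\in\mathfrak g_{H^*}$. Since $V$ is invariant under its own flow, its planar part on $H^*$ is nonzero. Thus $H^*\in\Omega$. By Lemma 5 applied at $H^*$, the flow keeps $\gamma_{H^*}$ in $\partial K$ for some further time. This contradicts the definition of $t^*$. △

## 4. UPPER BOUNDS

Write $\widehat\delta(\xi)=\int e^{i\xi y}\delta(y)\,dy$. By Parseval's identity,
$$\|A\delta\|^2=\frac1{2\pi}\int D(\xi)|\widehat\delta(\xi)|^2d\xi,\qquad D(\xi)=\int|\widehat\kappa_s(\xi)|^2\,\Pi(ds).\tag{8}$$

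**Lemma 6.** *If $K$ is revealing, then $\|A\delta\|\ge c\|\delta\|$ on $\mathbf L_2(I)$.*

**Proof.** Given $s$, take two independent variables with law $\kappa_s$. Then $D$ is the characteristic function of their difference, which vanishes with some probability $p_0>0$. By dominated convergence,
$$\frac1T\int_x^{x+T}D(\xi)\,d\xi\to p_0\quad\text{as }T\to\infty,$$
uniformly in $x$. Since $0\le D\le1$, the set $M=\{D\ge p_0/4\}$ satisfies $|M\cap[x,x+T]|\ge p_0T/4$ for some $T$ and all $x$. For a set with this property, the Logvinenko–Sereda theorem (see [16]) gives $\int_M|\widehat\delta|^2\ge c\int|\widehat\delta|^2$ for all $\delta$ supported in a fixed bounded interval. It remains to use (8). △

For $\varphi\in\mathbf L_2(I)$, put $\psi=A(A^*A)^{-1}\varphi$. Since $g\le\sup q$, we have
$$\mathbf E\psi(S,X)=\langle\varphi,q\rangle,\qquad\mathbf E\psi^2(S,X)\le C\|\varphi\|^2\sup q.\tag{9}$$
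In particular, $1/\mu=\langle e^{-y},q\rangle$ has an unbiased estimator with variance $O(n^{-1})$. Project this estimator onto the closed interval of values of $1/\mu$ over $B_\varepsilon(F_0)$, and take the reciprocal. The result $\widetilde\mu$ satisfies
$$|\widetilde\mu-\mu_0|\le C\varepsilon,\qquad\mathbf E(\widetilde\mu-\mu)^2\le C/n.\tag{10}$$

**Upper bound in Theorem 2.** By the Cauchy–Schwarz inequality, $(A\delta)^2\le g_0\,A(\delta^2/q_0)$. Therefore
$$\frac{\|A\delta\|^2}{\sup q_0}\le\langle\delta,\mathcal I\delta\rangle\le\int_I\frac{\delta^2}{q_0}\,dy .$$
By Lemma 6, both $\mathcal I$ and $\mathcal I^{-1}$ are bounded. Put $\psi_r=(A\mathcal I^{-1}\varphi_r)/g_0$. By (1),
$$\mathbf E\psi_r=\langle\varphi_r,q\rangle=\frac{F(r)-F_0(r)}\mu,\qquad\mathbf E\psi_r^2\le(1+C\varepsilon)\langle\varphi_r,\mathcal I^{-1}\varphi_r\rangle .$$
Let $\overline\psi_r$ be the sample mean of $\psi_r$, and set $\widetilde F(r)=F_0(r)+\widetilde\mu\,\overline\psi_r$. Then
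$$\widetilde F(r)-F(r)=\widetilde\mu\,(\overline\psi_r-\mathbf E\psi_r)+(\widetilde\mu/\mu-1)\big(F(r)-F_0(r)\big).$$
Together with (10), this gives $n\mathbf E\|\widetilde F-F\|^2\le\sigma^2(F_0)+C\varepsilon$ on $B_\varepsilon(F_0)$. △

We turn to ellipsoids, counting the ball as a spheroid. Put
$$\Lambda(\xi)=\begin{cases}(1+|\xi|)^{-1}&\text{for a spheroid},\\ (1+|\xi|)^{-2}\log(2+|\xi|)&\text{for a triaxial ellipsoid}.\end{cases}$$
The following lemma is proved in the Appendix.

**Lemma 7.** *If $K$ is an ellipsoid, then $D\ge c\Lambda$. If, moreover, $\delta$ is supported in a fixed compact interval $I'$ interior to $I$, then*
$$\langle\delta,\mathcal I\delta\rangle\le C\int\Lambda(\xi)\,\big|\widehat{e^{-y}\delta}(\xi)\big|^2d\xi.\tag{11}$$

**Upper bounds in Theorem 3.** For a smooth compactly supported function $\varphi$, define $\psi(s,\cdot)$ by its Fourier transform $\widehat\kappa_s\widehat\varphi/D$. By Parseval's identity and Lemma 7,
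$$\mathbf E\psi=\langle\varphi,q\rangle,\qquad\mathbf E\psi^2\le C\int|\widehat\varphi|^2\Lambda^{-1}d\xi.\tag{12}$$
Let $\chi$ be smooth, compactly supported, and equal to one on $I$. The choice $\varphi=\chi e^{-y}$ again gives an estimator satisfying (10).

Take a smooth kernel $Q$ supported in $(0,1)$, with integral one and vanishing moments of orders $1,\dots,\beta-1$. Put $F_h(r)=\int Q(u)F(r\pm hu)\,du$, with the plus sign on the left half of $[r_0,r_1]$ and the minus sign on the right half. By Taylor's formula, $\|F_h-F\|\le Ch^\beta$. Also $F_h(r)/\mu=\langle\varphi,q\rangle$ for
$$\varphi(y)=\chi(y)e^{-y}\int Q(u)\mathbf 1\{e^y\le r\pm hu\}\,du.$$
This function has bounded variation uniformly in $r$ and $h$, so $|\widehat\varphi(\xi)|\le C/(1+|\xi|)$. In addition, $\|\varphi'\|^2\le C/h$.

Split the integral in (12) at $|\xi|=h^{-1}$ for a spheroid, and at $|\xi|=h^{-1/2}$ for a triaxial ellipsoid. It is bounded by $C\log(1/h)$ and $C/[h\log(1/h)]$, respectively. The estimator $\widetilde\mu\,\overline\psi$ of $F(r)$ therefore has integrated risk at most
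$$Ch^{2\beta}+\frac{C\log(1/h)}n\qquad\text{or}\qquad Ch^{2\beta}+\frac C{nh\log(1/h)} .$$
Take $h=n^{-1/2}$ in the first case and $h=(n\log n)^{-1/(2\beta+1)}$ in the second. △

## 5. LOWER BOUNDS

**Lower bound in Theorem 2.** Equip the zero-mean functions in $\mathbf L_2(I)$ with the inner product $\langle\cdot,\mathcal I\cdot\rangle$. Choose an orthonormal basis $\delta_1,\delta_2,\dots$ consisting of smooth functions, and consider the densities
$$q_\theta=q_0+n^{-1/2}\sum_{j=1}^k\theta_j\delta_j.$$
For bounded $\theta$ and large $n$, the corresponding functions $F_\theta$ belong to $B_\varepsilon(F_0)$, and
$$\sqrt n\,\big(F_\theta(r)-F_0(r)\big)=\mu_0\sum_{j=1}^k\theta_j\langle\varphi_r,\delta_j\rangle+O(n^{-1/2}).$$
The densities $Aq_\theta$ are linear in $\theta$, and the scores $A\delta_j/g_0$ are bounded. So the family is locally asymptotically normal, with identity information matrix. The Hájek–Le Cam bound [17] gives
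$$\liminf_{n\to\infty}n\mathcal R_n(\varepsilon)\ge\mu_0^2\int_{r_0}^{r_1}\sum_{j=1}^k\langle\varphi_r,\delta_j\rangle^2dr.$$
By the definition of $\mathcal I$, we have $\mathcal Iq_0=1$. Hence $\int_I\mathcal I^{-1}\varphi_r\,dy=\langle\varphi_r,q_0\rangle=0$. By Parseval's identity, the sum therefore increases to $\langle\varphi_r,\mathcal I^{-1}\varphi_r\rangle$ as $k\to\infty$. △

**Lower bounds in Theorem 3.** As in [8], we use the van Trees inequality. Take compactly supported orthonormal wavelets $u_{lk}$ of class $C^\beta$ with zero integral [18]. Keep those supported in the middle half of $[r_0,r_1]$. At each level $l\ge l_0$, their number has order $2^l$. Put
$$F_\theta=F_0+\sum\theta_{lk}u_{lk}.$$
The mean $\mu=r_1-\int_{r_0}^{r_1}F_\theta\,dr$ does not depend on $\theta$. So $q_\theta$ is linear in $\theta$, and $\delta_{lk}=\partial q_\theta/\partial\theta_{lk}$ satisfies
$$e^{-y}\delta_{lk}(y)=\mu_0^{-1}\frac d{dy}u_{lk}(e^y).$$
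The function $u_{lk}(e^y)$ has $\mathbf L_2$ norm $O(1)$, and its derivative has norm $O(2^l)$. For a spheroid, $\xi^2\Lambda(\xi)\le|\xi|$. For a triaxial ellipsoid, $\xi^2\Lambda(\xi)\le C(l+2^{-l}|\xi|)$. By (11) and the inequality $q_\theta\ge q_0/2$, the Fisher information for $\theta_{lk}$ in one observation is at most $Ci_l$ whenever $F_\theta\in B_\varepsilon(F_0)$. Here $i_l=2^l$ for a spheroid and $i_l=l$ for a triaxial ellipsoid.

For $l$ in a set $L$ of levels, take the $\theta_{lk}$ independent, with a fixed prior density of finite Fisher information rescaled to the interval $|\theta_{lk}|\le c_0(ni_l)^{-1/2}$. The supports of wavelets of one level have bounded overlap, so
$$\|F_\theta-F_0\|_\beta\le Cc_0\sum_{l\in L}2^{l(\beta+1/2)}(ni_l)^{-1/2}.\tag{13}$$
The van Trees inequality [19] bounds the Bayes risk for each coordinate from below by the reciprocal of the sum of the mean sample information and the prior information. If the right-hand side of (13) is at most $\varepsilon$, Bessel's inequality then gives
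$$\mathcal R_n(\varepsilon)\ge c\sum_{l\in L}\frac{2^l}{ni_l}.$$

For a spheroid, take $l_0\le l\le(4\beta)^{-1}\log_2n$. Then (13) is $O(n^{-1/4})$, and the lower bound has order $n^{-1}\log n$.

For a triaxial ellipsoid, take a single level with $2^l\asymp(n\log n)^{1/(2\beta+1)}$. Then (13) is at most $\varepsilon$ for small $c_0$, and the lower bound has order $(n\log n)^{-2\beta/(2\beta+1)}$. △

## APPENDIX

**Proof of Lemma 7.** Adding a function of the shape to $\rho$ changes neither $D$ nor $\mathcal I$. We may therefore measure an elliptic profile by either of its semi-axes.

A section of an ellipsoid is the parallel central section scaled by $\sqrt{1-\zeta^2}$. The relative depth $\zeta$ is uniform on $(0,1)$ and independent of the direction of the plane. The logarithm of the scale factor has density $k(t)=e^{2t}(1-e^{2t})^{-1/2}$, $t<0$, and
$$\left|\int k(t)e^{zt}dt\right|=\frac{\sqrt\pi}2\left|\frac{\Gamma(1+z/2)}{\Gamma(3/2+z/2)}\right|\asymp(1+|z|)^{-1/2},\qquad\operatorname{Re}z\in\{0,-1\}.\tag{14}$$
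Choose $\eta>0$ with $\max I'\le\log r_1-2\eta$. Since $k(t)\ge e^{2t}$ for $t<0$,
$$(k*q_0)(x)\ge ce^{2x},\qquad x\le\log r_1-\eta.\tag{15}$$

For a spheroid, one semi-axis of every central section equals the equatorial radius. We may thus take $\kappa_s(dt)=k(t)\,dt$. The bound on $D$ follows from (14). The function $k*\delta$ vanishes to the right of $I'$, so (15) gives $\langle\delta,\mathcal I\delta\rangle\le C\int e^{-2x}(k*\delta)^2dx$. Now (11) follows from (14) and Parseval's identity.

Let now $K=\{\sum c_ix_i^2\le1\}$, where $c_i=e^{-2l_i}$ and $l_1>l_2>l_3$. The restriction of this quadratic form to a central plane has eigenvalues $\lambda\in[c_1,c_2]$ and $\lambda'\in[c_2,c_3]$. These are the classical sphero-conal coordinates of the unit normal. In each octant, the area element of the sphere is
$$\frac{(\lambda'-\lambda)\,d\lambda\,d\lambda'}{4\sqrt{|P(\lambda)P(\lambda')|}},\qquad P(z)=\prod_i(z-c_i).$$
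The width of $K$ in the normal direction is $2\sqrt{\lambda\lambda'/(c_1c_2c_3)}$.

Write the semi-axes of the central section as $e^t$ and $e^{t-s}$, so that $s\in[0,l_1-l_3]$ describes the shape. The joint density of $(s,t)$ is then
$$p(s,t)=\frac{s\,\Theta(s,t)}{\sqrt{(l_1-t)(t-l_2)(l_2+s-t)(t-s-l_3)}},\qquad t_-<t<t_+,\tag{16}$$
where $t_-=\max(l_2,l_3+s)$ and $t_+=\min(l_1,l_2+s)$. The function $\Theta$ is smooth and positive on the closed domain. Put $M(s,z)=\int p(s,t)e^{zt}dt$.

We use an elementary estimate. Let $\tau$ denote the distance from $t$ to the nearer end of an interval, and let $0<\vartheta<1$. Then
$$|h|\le\tau^{\vartheta-1},\quad|h'|\le\tau^{\vartheta-2}\quad\Longrightarrow\quad\left|\int h(t)e^{i\xi t}dt\right|\le C_\vartheta|\xi|^{-\vartheta}.\tag{17}$$
To see this, bound the integral over $\tau\le1/|\xi|$ directly, and integrate by parts on the rest.

*Proof of* (11). Let $d$ be the distance from $s$ to the set $\{0,\ l_1-l_2,\ l_2-l_3,\ l_1-l_3\}$. Put
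$$d_1=\operatorname{dist}(t,\{l_1,l_2\}),\qquad d_2=\operatorname{dist}(t-s,\{l_2,l_3\}).$$
On the interval $(t_-,t_+)$ we have $\min(d_1,d_2)=\tau$ and $d_1+d_2\ge d$. The product under the root in (16) is therefore at least $c\tau(\tau+d)$. Hence, for $\vartheta\in\{1/4,1/2\}$,
$$p\le Cs\,d^{-\vartheta}\tau^{\vartheta-1},\qquad|\partial_tp|\le Cp/\tau .$$
By (17), $|M(s,-1+i\xi)|\le Cs\,[d(1+|\xi|)]^{-\vartheta}$. Use $\vartheta=1/4$ where $d(1+|\xi|)\le1$, and $\vartheta=1/2$ elsewhere. This gives
$$\int s^{-1}|M(s,-1+i\xi)|^2ds\le\frac{C\log(2+|\xi|)}{1+|\xi|}.\tag{18}$$

Writing $p_s=p(s,\cdot)$, we have
$$\langle\delta,\mathcal I\delta\rangle=\iint\frac{(p_s*k*\delta)^2(x)}{(p_s*k*q_0)(x)}\,dx\,ds.$$
The numerator vanishes for $x>t_++\max I'$. For the remaining $x$, inequality (15) bounds the denominator from below by
$$ce^{2x}\int_{t_+-\eta}^{t_+}p(s,t)\,dt\ge cs\,e^{2x},$$
because $p\ge cs[(t_+-t)(t-t_-)]^{-1/2}$ on $(t_-,t_+)$. Parseval's identity, (14), and (18) now give (11).

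*Lower bound for $D$.* We have
$$D(\xi)=|\widehat k(\xi)|^2\int\frac{|M(s,i\xi)|^2}{M(s,0)}\,ds.$$
Keep only the shapes $s=l_1-l_3-d$ with $0<d<d_0$, where $d_0$ is small. For these,
$$p(s,t)=\Theta_1(s,t)\big[(l_1-t)(t-l_1+d)\big]^{-1/2},\qquad l_1-d<t<l_1,$$
where $\Theta_1$ is smooth and bounded away from zero and infinity. In particular, $M(s,0)\asymp1$. Replace $\Theta_1(s,t)$ by $\Theta_1(s,l_1)$, and estimate the error by (17) with $\vartheta=1/2$. We obtain
$$|M(s,i\xi)|\ge c\,|J_0(d\xi/2)|-C(d/|\xi|)^{1/2},$$
where $J_0$ is the Bessel function. Since $\int_0^TJ_0^2(x)\,dx\sim\pi^{-1}\log T$, the integral over $s$ is at least $c|\xi|^{-1}\log|\xi|$ for large $|\xi|$. By (14), $D\ge c\Lambda$ for such $\xi$.

Finally, for each fixed $\xi$, we have $M(s,i\xi)\ne0$ when $d$ is small enough. So $D$ is everywhere positive. Since it is also continuous, the bound holds for all $\xi$. △
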